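# Optimal crawling rates by completing a square

Claude

*Autonomous unpublished manuscript*

A crawler with limited bandwidth must decide how often to refresh each of $n$ changing pages. Azar, Horvitz, Lubetzky, Peres, and Shahaf [(2018) *Proc Natl Acad Sci USA* 115:8099–8103] proved that their optimization problems for stationary randomized policies, in discrete and in continuous time, have unique solutions, which a sort and a single scan compute in $O(n\log n)$ arithmetic operations. Here, we give a short proof of their full theorem, for the same algorithms, using only elementary algebra. Completing a square writes the objective as a constant minus $n$ terms, and the output of the scan minimizes each term separately. This gives existence, uniqueness, and correctness at once.

web crawling | resource allocation | elementary proofs

A cached copy of a web page is useful only until the original changes. Cho and Garcia-Molina (ref. 1) posed the choice of refresh rates as an optimization problem. Azar et al. (ref. 2) solved it for stationary randomized policies, allowing each page its own utility and change rate. Their algorithms rank the pages by the ratio of these two quantities, discard the lowest-ranked pages, and divide the bandwidth among the rest by a square-root formula.

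The proof in ref. 2 starts from an unknown maximizer and determines its form. It uses derivatives to establish concavity, Lagrange multipliers to locate interior maxima, and an exchange argument to show which coordinates can vanish. A recursion then justifies discarding pages one at a time, and the calculation is repeated for the second problem.

The continuous-time problem has also been studied under other names. Feldman, Lai, and Zhang (ref. 3, section 4.1) met it earlier as a bidding problem. They derived the same formula from first-order optimality conditions and gave a sorting algorithm, stating the rule for its cutoff without proof. After a shift of variables, it is also the problem of optimal sample allocation under lower bounds, treated by Wójciak (ref. 4). The shortest complete arguments we know for sorting algorithms of this type concern two neighboring problems. For sample allocation under upper bounds, Wesołowski, Wieczorkowski, and Wójciak (ref. 5) combine the Karush–Kuhn–Tucker (KKT) theorem with a monotonicity lemma for the successive thresholds. For projection onto a simplex, Wang and Carreira-Perpiñán (ref. 6) combine it with a three-case analysis of the cutoff. See ref. 7 for a survey of such allocation problems.

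Here, we prove the theorem of ref. 2 from two observations. First, discarding a page subtracts the same amount from both sides of the test that discarded it; applied once, this identifies the output. Second, one identity (Eq. **5**) compares that output with every feasible policy, including those on the boundary. The discrete-time problem is a special case of the continuous-time one. No derivatives, concavity, compactness, optimality conditions, or recursion on subproblems are needed, and no outside result is used except that sorting takes $O(n\log n)$ comparisons.

The ingredients have classical sources. Optimizing term by term after adding a multiple of the constraint is the principle of Everett (ref. 8), and our $\theta^2$ is the multiplier $\lambda$ of ref. 2. The square is the one in the usual proof of the Cauchy–Schwarz inequality, which Stuart (ref. 9) applied to sample allocation without bounds. Checking the output of a scan against a threshold condition appears in ref. 5 and in a remark of ref. 6. The simplification comes from noticing that the same square also handles the discarded pages, so that the boundary needs no separate theory.

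> **Significance**
>
> The best stationary randomized crawling policy ignores some pages altogether, and most of the work in proving it optimal has gone into determining which ones. We show that a single algebraic identity accounts for both the ignored pages and the crawled ones. The resulting proof can be checked without any background in optimization.

## Optimal Randomized Policies

We recall the two problems of ref. 2. Page $i\in\{1,\dots,n\}$ has utility $\mu_i$ and change parameter $\Delta_i$. Each objective sums, over the pages, the utility times the long-run probability that the cached copy is fresh.

**Discrete-Time Policies.** In each time step, page $i$ changes with probability $\Delta_i$, and the crawler fetches one page drawn from a distribution $\mathbf p$.

**Problem 1.** *Given $\mu_i>0$ and $0<\Delta_i<1$, maximize*

$$F_1(\mathbf p)=\sum_i\frac{\mu_ip_i}{p_i+\Delta_i-p_i\Delta_i}\qquad\textbf{[1]}$$

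*subject to $0\le p_i\le 1$ and $\sum_ip_i=1$.*

**Continuous-Time Policies.** Page $i$ changes at Poisson rate $\Delta_i$ and is fetched at Poisson rate $\rho_i$. The total bandwidth is $R$.

**Problem 2.** *Given $R>0$ and $\mu_i,\Delta_i>0$, maximize*

$$F_2(\rho)=\sum_i\frac{\mu_i\rho_i}{\rho_i+\Delta_i}\qquad\textbf{[2]}$$

*subject to $\rho_i\ge0$ and $\sum_i\rho_i=R$.*

**Solution.** As in ref. 2, running time counts comparisons and exact arithmetic operations, including square roots.

**Theorem 1 (Azar et al., ref. 2).** *For every admissible input, Problem 1 has exactly one maximizer $\mathbf p^*$, and Problem 2 has exactly one maximizer $\rho^*$. Algorithms 1 and 2, respectively, compute them in time $O(n\log n)$.*

The algorithms are those of ref. 2, in condensed notation. Ties in the sort may be broken arbitrarily.

**Algorithm 1 (for Problem 1)**

1. Relabel the pages so that $\mu_1/\Delta_1\le\dots\le\mu_n/\Delta_n$.
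2. Set $r\leftarrow\sum_i\frac{\sqrt{\mu_i\Delta_i}}{1-\Delta_i}$ and $s\leftarrow\sum_i\frac{\Delta_i}{1-\Delta_i}$.
3. For $i=1,\dots,n$:
   - If $\mu_i/\Delta_i\le\big(\frac r{1+s}\big)^2$, set $p_i\leftarrow0$, $\;r\leftarrow r-\frac{\sqrt{\mu_i\Delta_i}}{1-\Delta_i}$, $\;s\leftarrow s-\frac{\Delta_i}{1-\Delta_i}$.
   - Otherwise, set $p_i\leftarrow\frac{(1+s)\sqrt{\mu_i\Delta_i}-r\Delta_i}{r(1-\Delta_i)}$.
4. Return $\mathbf p$.

**Algorithm 2 (for Problem 2)**

1. Relabel the pages so that $\mu_1/\Delta_1\le\dots\le\mu_n/\Delta_n$.
2. Set $r\leftarrow\sum_i\sqrt{\mu_i\Delta_i}$ and $s\leftarrow\sum_i\Delta_i$.
3. For $i=1,\dots,n$:
   - If $\mu_i/\Delta_i\le\big(\frac r{R+s}\big)^2$, *discard* page $i$: set $\rho_i\leftarrow0$, $\;r\leftarrow r-\sqrt{\mu_i\Delta_i}$, $\;s\leftarrow s-\Delta_i$.
   - Otherwise, *keep* page $i$: set $\rho_i\leftarrow\sqrt{\mu_i\Delta_i}\,(R+s)/r-\Delta_i$.
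4. Return $\rho$.

**Proofs.** We describe the output of *Algorithm 2*, show that it beats every other feasible vector, and then deduce the discrete-time case by a substitution.

*Proof of Theorem 1:* Each algorithm performs one sort and $O(n)$ further operations, which gives the running time.

Consider *Algorithm 2*, and write $a_i=\sqrt{\mu_i/\Delta_i}$, so that $a_1\le\dots\le a_n$ and $\sqrt{\mu_i\Delta_i}=a_i\Delta_i$. Let $\rho^*$ be the output, and let $\theta$ be the final value of $r/(R+s)$.

**Claim 2.** *We have $\theta>0$, the vector $\rho^*$ is feasible, and*

$$\rho_i^*=\begin{cases}a_i\Delta_i/\theta-\Delta_i&\text{if }a_i>\theta,\\[2pt]0&\text{if }a_i\le\theta.\end{cases}\qquad\textbf{[3]}$$

*Proof:* Throughout the scan, $r$ and $s$ are the sums of $a_j\Delta_j$ and of $\Delta_j$ over the pages not yet discarded, and page $i$ is discarded exactly when

$$a_i(R+s)\le r.\qquad\textbf{[4]}$$

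Keeping a page changes neither $r$ nor $s$, so by the ordering all later pages are kept too. Thus the discarded pages are $1,\dots,k$ for some $k\ge0$. Discarding all $n$ pages would require $a_n(R+\Delta_n)\le a_n\Delta_n$, so $k<n$ and $\theta>0$.

The pages $i>k$ are processed with the final $r$ and $s$. Hence they have $a_i>\theta$ and receive the positive rates $a_i\Delta_i/\theta-\Delta_i$, whose sum is $r/\theta-s=R$.

If $k\ge1$, discarding page $k$ subtracts $a_k\Delta_k$ from both sides of Eq. **4** with $i=k$. That inequality therefore still holds for the final $r$ and $s$, giving $a_1\le\dots\le a_k\le\theta$. □

Now we complete the square. For $x\ge0$, define

$$g_i(x)=(x+\Delta_i)\Big(\theta-\frac{a_i\Delta_i}{x+\Delta_i}\Big)^2.$$

Expanding, and using $a_i^2\Delta_i=\mu_i$, we get

$$g_i(x)=\theta^2(x+\Delta_i)-2\theta a_i\Delta_i+\mu_i-\frac{\mu_ix}{x+\Delta_i}.$$

Every feasible $\rho$ has $\sum_i\rho_i=R$, so summing over $i$ gives

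$$F_2(\rho)=C-\sum_ig_i(\rho_i),\qquad\textbf{[5]}$$

where $C=\theta^2R+\sum_i\Delta_i(\theta-a_i)^2$ does not depend on $\rho$. By Eq. **3**, each $g_i$ has $\rho_i^*$ as its unique minimizer on $[0,\infty)$:

- If $a_i>\theta$, then $g_i$ is nonnegative and vanishes only at $a_i\Delta_i/\theta-\Delta_i=\rho_i^*$.
- If $a_i\le\theta$, then $x+\Delta_i$ and $\theta-a_i\Delta_i/(x+\Delta_i)$ are both nonnegative and strictly increasing in $x$. Hence $g_i$ is strictly increasing, and is smallest only at $0=\rho_i^*$.

Since $\rho^*$ is feasible, Eq. **5** shows that $F_2(\rho)<F_2(\rho^*)$ for every feasible $\rho\ne\rho^*$. This settles *Problem 2*.

Finally, given an input to *Problem 1*, put

$$\mu_i'=\frac{\mu_i}{1-\Delta_i},\qquad\Delta_i'=\frac{\Delta_i}{1-\Delta_i},\qquad R=1.$$

This is an admissible input to *Problem 2* with the same feasible set, and

$$\frac{\mu_i'p_i}{p_i+\Delta_i'}=\frac{\mu_ip_i}{p_i+\Delta_i-p_i\Delta_i},\qquad\frac{\mu_i'}{\Delta_i'}=\frac{\mu_i}{\Delta_i},\qquad\sqrt{\mu_i'\Delta_i'}=\frac{\sqrt{\mu_i\Delta_i}}{1-\Delta_i}.$$

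By the first equality, its objective is $F_1$. By the other two, *Algorithm 2* on this input is *Algorithm 1*, line for line. Hence *Algorithm 1* returns the unique maximizer of $F_1$. □

*Remark 3 (where the square comes from):* Picture page $i$ as a vessel holding a volume $\Delta_i$ of brine at concentration $a_i$, and the bandwidth as a volume $R$ of pure water to be poured into the vessels. Adding a volume $x$ to vessel $i$ lowers its concentration to $a_i\Delta_i/(x+\Delta_i)$, so $g_i(x)$ is its volume times the squared deviation of its concentration from $\theta$. Eq. **5** says that maximizing freshness amounts to making the concentrations as even as possible in this sense. The optimal policy dilutes every vessel stronger than $\theta$ to exactly $\theta$. It leaves the others alone, since water would increase both their volume and their deviation.
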